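\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\Var}{Var}

\title{Near-Optimal Reconstruction of Large Random Images from Noisy Signs of the Discrete Fourier Transform}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An image is zero-padded, and only the signs of its noisy discrete Fourier transform (DFT) are recorded, at $K$ frequencies per pixel. Goyal and Kumar bounded the mean squared error (MSE) of reconstruction by $O(1/K)$, with a constant that diverges as the noise vanishes. We find the optimal dependence on both oversampling and noise, up to a factor $K^{o(1)}$, in the limit of large images. The image is a stationary linear random field with known mean and known nonvanishing spectrum. The noise is Gaussian, of relative level $\sigma$. We observe the signs of the real and imaginary parts, or of the real part alone if the image is shifted by at least half its width. For every $\eta>0$, large $K$, and $K^{-1+\eta}\le\sigma\le1$, a sliding-window estimator has MSE at most $K^{\eta}\sigma/K$. For Gaussian images, no estimator improves on the order $\sigma/K+1/K^2$. In particular, a vanishingly small dither, unknown to the decoder, gives MSE $K^{-2+o(1)}$. No nonadaptive system of linear measurements and comparators has a better exponent for Gaussian images.
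\end{abstract}

\section{Introduction}

How accurately can an image be recovered from the signs of its Fourier transform? Curtis, Oppenheim, and Lim showed that the sign of the real part, known at every frequency, determines most images up to scale~\cite{COL}. Their argument is algebraic, like the earlier uniqueness theorem for the full phase~\cite{HLO}. It gives no error bound for finitely many signs, or for noisy ones.

Goyal and Kumar~\cite{GK} studied the finite, noisy problem, building on work in which noise makes a comparator sensitive to amplitude~\cite{Masry,KP}. With $K$ frequencies per pixel, they state the error bound $1/(2Kp_{\min}^2)$ for every bounded image. Here $p_{\min}$ is the minimum of the noise density over the whole range of the DFT. For Gaussian noise, $1/p_{\min}$ grows exponentially with the squared ratio of that range to the noise level, and the range grows with the image size. They therefore add dither when the noise is weak. Their experiments nevertheless succeed with weak noise and no dither, where the bound is uninformative.

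Faster rates are known for other sampling systems. Thao and Vetterli obtained MSE $O(1/K^2)$ for a fixed periodic signal with enough threshold crossings, with a signal-dependent constant~\cite{TV94}. Cvetkovi\'c, Daubechies, and Logan reached this rate for bandlimited signals by adding a large dither that the decoder knows~\cite{CDL}. Such a dither forces regularly spaced crossings. Fixed thresholds need not produce them, as discussed recently by Qiu and Xie~\cite{QX}. For independent Gaussian measurement vectors, the squared error in direction is of order $1/K^2$ without noise~\cite{JLBB}, and of order $\sigma/K+1/K^2$ with small noise of level $\sigma$~\cite{KvdG,HM}, up to logarithms. Those proofs use the independence of the measurement vectors. The rows of an oversampled DFT are deterministic, and neighbouring rows are nearly parallel.

We prove that, for large random images, the DFT with zero thresholds attains the same law. If the noise has level $\sigma_0\in[0,1]$ and Gaussian dither may be added as in~\cite{GK}, the best achievable MSE for Gaussian images is
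\begin{equation}\label{eq:law}
K^{o(1)}\left(\frac{\sigma_0}{K}+\frac1{K^2}\right).
\end{equation}
The image size tends to infinity before $K$ does, so no factor in~\eqref{eq:law} depends on it. The upper bound also holds for non-Gaussian linear random fields. It covers two-bit samples with no shift of the image, and one-bit samples when the shift exceeds $0.458$ image widths. Thus the bound improves as the noise decreases, and the best exponent of $K$ is $2$. To our knowledge, no earlier bound for zero-threshold DFT signs decays faster than $1/K$ independently of the image size.

The main difficulty is that multiplying the transform by a slowly varying positive gain leaves its signs unchanged and barely enlarges the support of the image. We first use the Brascamp--Lieb inequality~\cite{BL} to reduce the problem to a linear estimate. We then show that the signs control the phase. The auxiliary function in this step comes from Logan's theorem on bandpass signals~\cite{Logan}; the comparison of crossing rates with degrees of freedom is also classical (see, e.g.,~\cite{Sz}). Next we show that the phase controls the gradient of the gain, which is a quantitative form of the argument in~\cite{HLO}. The second dimension is used twice. Independent rows repair the rows on which sampling is unstable, and a gradient in the plane controls a point value with only a logarithmic loss.

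\textbf{Paper outline:} Section~\ref{sec:model} sets up the model and Section~\ref{sec:algo} defines the estimator. Section~\ref{sec:results} proves the error bounds, using two lemmas established in the Appendix. Section~\ref{sec:concl} lists what remains open.

\textbf{Notation:} We write $i=\sqrt{-1}$, $\br z=1+|z|$, and $\sinc t=\sin(\pi t)/(\pi t)$. For vectors, $|x|$ is the maximum norm. The standard normal distribution function is $\Phi$. Positive constants $c,C$ may change between occurrences. They never depend on $M$, $K$, or $\sigma$.

\section{Signal and sampling model}\label{sec:model}

\begin{assumption}\label{ass}
The image is
\[
g[n]=\mu+\sum_{l\in\Z^2}f[l]\,\varepsilon[n-l],\qquad n\in\{1,\dots,M\}^2,
\]
where the $\varepsilon[n]$ are real and i.i.d., with mean $0$ and variance $1$. The filter $f$ is real and absolutely summable. Its transfer function $\hat f(\omega)=\sum_l f[l]e^{-2\pi il\cdot\omega}$ satisfies $H(\omega):=|\hat f(\omega)|\ge1$. The decoder knows $\mu$ and $H$.
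\end{assumption}

Any filter without spectral zeros can be scaled so that $H\ge1$. Independent pixels and the usual stable autoregressive image models are included. The decoder need not know the law of $\varepsilon$.

Let $N=rM$ with $r$ an integer, and put $K=r^2=N^2/M^2$. Fix $a\ge0$ and place the image at the offset $n_0=(\lfloor aM\rfloor,0)$ in an $N\times N$ frame. Its normalized DFT is
\[
\tilde g[k]=\frac1M\sum_n g[n]e^{-2\pi ik\cdot(n+n_0)/N},\qquad k\in\Z_N^2 .
\]
With independent standard normal variables $W_j[k]$, independent of $g$, define
\begin{equation}\label{eq:samples}
X_1[k]=\sign(\re\tilde g[k]+\sigma W_1[k]),\qquad
X_2[k]=\sign(\im\tilde g[k]+\sigma W_2[k]).
\end{equation}
The level $\sigma$ includes any dither. The decoder knows $\sigma$, but not the variables $W_j[k]$. In the $b$-bit scheme, $b\in\{1,2\}$, it observes $X_j$ for $j\le b$. The error of an estimate $\hat g$ is
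$\MSE=M^{-2}\,\E\sum_n(\hat g[n]-g[n])^2$.

The upper bound requires
\begin{equation}\label{eq:cond}
b^2\left(a^2+a+\tfrac13\right)>1 .
\end{equation}
For $b=2$ this holds for every $a\ge0$. For $b=1$ it means $a>(\sqrt{33}-3)/6=0.4574\ldots$

\section{The Reconstruction Algorithm}\label{sec:algo}

\subsection{A local model for the DFT}

Let $S=[a,a+1]\times[0,1]$. Let $G=G_1+iG_2$ be the centered, circularly symmetric Gaussian field on $\R^2$ with
\[
\E\,G(x)\overline{G(x')}=\int_S e^{-2\pi i\xi\cdot(x-x')}\,d\xi .
\]
Near a typical frequency, $\tilde g[k+l]$ behaves like a multiple of $G(l/r)$. On the finite grid $\mathcal G=\{x\in r^{-1}\Z^2:|x|\le K^7\}$, consider the observations $\sign(G_j(x)+\sigma W_{j,x})$, $j\le b$, with independent standard normal noise. Let $\Psi_\sigma$ map each sign pattern to the conditional mean of $G_1(0)$. Denote the mean squared error of this estimate by $e(K,\sigma)$.

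\subsection{The estimator}

\noindent\textbf{Algorithm 1.}
\begin{enumerate}
\item For each $k\in\Z_N^2$, put $H_k=H(k/N)$ and compute
\[
\hat U[k]=H_k\,\Psi_{\sigma/H_k}\big((X_j[k+rx])_{j\le b,\ x\in\mathcal G}\big).
\]
\item Output
\[
\hat g[n]=\mu+\frac{2M}{N^2}\sum_k\hat U[k]\cos\frac{2\pi k\cdot(n+n_0)}N .
\]
\end{enumerate}

Each value of $\Psi_\sigma$ is a mean under a log-concave density whose dimension is polynomial in $K$ and independent of $M$. The window size is chosen for the proof and is not meant to be practical.

\section{Theoretical Results on the Reconstruction Error}\label{sec:results}

\subsection{Error bound for Algorithm 1}

Let $PW$ be the space of functions $h(x)=\int_S\hat h(\xi)e^{-2\pi i\xi\cdot x}d\xi$ with $\hat h\in L^2(S)$, equipped with the $L^2$ norm. Write $h=h_1+ih_2$ and define
\[
\Q(h)=\frac1{\sigma^2}\sum_{j\le b}\ \sum_{x\in\mathcal G:\,|G_j(x)|\le\sigma}h_j(x)^2 .
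\]

\begin{lemma}\label{lem:BL}
For every $\sigma>0$,
\[
e(K,\sigma)\le C\,\E\sup_{\|h\|=1}\frac{|h(0)|^2}{1+\Q(h)} .
\]
\end{lemma}

\begin{proof}
For a probability density $e^{-\Omega}$ with positive definite Hessian $\nabla^2\Omega$, and a linear functional $\ell$, the Brascamp--Lieb inequality~\cite[Thm.~4.1]{BL} gives
$\Var\ell\le\E\sup_{h\ne0}\ell(h)^2/\nabla^2\Omega(h,h)$.

Regard $PW$ as a real Hilbert space. Let $\mathcal V$ be the span of the vectors representing the functionals $h\mapsto h_j(x)$, for $j\le b$ and $x\in\mathcal G$. The values $G_j(x)$ have the same joint law as $\gamma_j(x)$, where $\gamma\in\mathcal V$ has density proportional to $e^{-\|\gamma\|^2}$. Given signs $X_{j,x}$, the posterior density is proportional to
\[
e^{-\|\gamma\|^2}\prod_{j,x}\Phi\big(X_{j,x}\gamma_j(x)/\sigma\big).
\]
The function $-(\log\Phi)''$ is positive, and bounded below on $[-1,1]$. Hence the Hessian is at least $c(\|h\|^2+\Q(h))$, with $\gamma$ in place of $G$. Apply the inequality to $\ell(h)=h_1(0)$ and average over the signs. This restores the prior law of $\gamma$.
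\end{proof}

Let $\xi_0$ be the center of $S$, and put $\Gamma(x)=e^{2\pi i\xi_0\cdot x}G(x)$ and $u(x)=e^{2\pi i\xi_0\cdot x}h(x)$. The covariance of $\Gamma$ is $\sinc(x_1-x_1')\sinc(x_2-x_2')$. Thus horizontal lines at distinct integer distances carry independent processes, and so do vertical lines. In particular, the values $\Gamma(m)$, $m\in\Z^2$, are i.i.d. standard complex Gaussians. Also $\sum_m|u(m)|^2=\|h\|^2$. Define
\[
V=\im(h\overline G)=\im(u\overline\Gamma),\qquad
D(x,x')=u(x')\Gamma(x)-u(x)\Gamma(x').
\]
When $G$ is perturbed in the direction $h$, the function $V$ measures the change in phase. The function $D$ measures the variation of the ratio $h/G$.

Fix $\eta\in(0,1)$. We borrow a notation from random matrix theory. The relation $Y\prec Y'$ means that for all $\theta,A>0$, all sufficiently large $K$, and every $\sigma\in[K^{-1+\eta},1]$,
\[
\Pr\big(Y\le K^\theta Y'\text{ for all }h\in PW\text{ with }\|h\|\le1\big)\ge1-K^{-A}.
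\]
This relation is transitive and absorbs powers of $\log K$. By a union bound, it may be summed over polynomially many integer translates of one estimate.

The next two lemmas are proved in Appendices~\ref{app:A} and~\ref{app:B}.

\begin{lemma}\label{lem:phase}
Under~\eqref{eq:cond},
\[
\mathcal P(h):=\sum_{m\in\Z^2,\ |m|\le K^6}\ \sup_{m+[0,1]^2}|V|^2\ \prec\ \frac\sigma K\Q(h)+K^{-4}.
\]
\end{lemma}

\begin{lemma}\label{lem:gain}
For each fixed integer $q\ge1$ and each coordinate vector $\mathbf e$,
\[
\sum_{m\in\Z^2,\ |m|\le2K}|D(m,m+q\mathbf e)|^2\ \prec\ \mathcal P(h)+K^{-4}.
\]
\end{lemma}

\begin{theorem}\label{thm:upper}
Suppose that Assumption~\ref{ass} and condition~\eqref{eq:cond} hold. For every $\eta\in(0,1)$ there is $K_0=K_0(\eta,a,f)$ such that, whenever $K=r^2\ge K_0$ and $K^{-1+\eta}\le\sigma\le1$, Algorithm~1 satisfies
\[
\limsup_{M\to\infty}\MSE\le K^\eta\,\frac\sigma K .
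\]
\end{theorem}

\begin{proof}
\emph{Step 1: a point estimate.} We claim that
\begin{equation}\label{eq:point}
|h(0)|^2\prec\frac\sigma K\Q(h)+K^{-2}.
\end{equation}
Fix $\theta,A>0$ and an integer $B$ with $2\theta B\ge A+3$. Call $m\in\Z^2$ weak if $|\Gamma(m)|<K^{-\theta}$, and strong otherwise. Sites are weak independently, with probability at most $K^{-2\theta}$. Consider the blocks $B\nu+\{0,\dots,B-1\}^2$ with $|\nu|\le K/B$. With probability $1-O(K^{-A-1})$, every union of two adjacent blocks contains fewer than $B$ weak sites, and $|\Gamma(0)|\le K^\theta$.

On this event, choose a strong site $m_\nu$ in each block, with $m_0$ in the row of the origin. The union of two adjacent blocks has a column without weak sites. Their chosen sites can be joined through that column by at most three axis-parallel steps, each shorter than $2B$ and with strong endpoints.

Put $\varphi_\nu=u(m_\nu)/\Gamma(m_\nu)$. Let $\mathcal D$ be the total of the sums in Lemma~\ref{lem:gain} over $q\le2B$ and both directions. Then
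\[
\mathcal E:=\sum_{\nu\sim\nu'}|\varphi_\nu-\varphi_{\nu'}|^2\le CK^{4\theta}\mathcal D,
\qquad \sum_\nu|\varphi_\nu|^2\le K^{2\theta}.
\]
By the discrete Poincar\'e inequality in two dimensions, the averages of $\varphi$ over two concentric squares of comparable size differ by at most $C\mathcal E^{1/2}$. Summing over dyadic sizes gives
\[
|\varphi_0|^2\le C(\log K)^2\mathcal E+CK^{2\theta-2}.
\]
Finally, $|h(0)|\le K^\theta|D(0,m_0)|+K^\theta|\varphi_0|$. Since $\theta$ and $A$ are arbitrary, Lemmas~\ref{lem:phase} and~\ref{lem:gain} give~\eqref{eq:point}.

The supremum in Lemma~\ref{lem:BL} never exceeds $1$. Hence, for every $\theta>0$ and large $K$,
\begin{equation}\label{eq:local}
e(K,\sigma)\le K^\theta\sigma/K\qquad\text{for all }\sigma\in[K^{-1+\eta},1].
\end{equation}

\emph{Step 2: passage to the DFT.} Let $\tilde g^\circ$ be the transform of $g-\mu$. For $r>2(a+1)$, the vectors $(\sqrt2N^{-1}\cos(2\pi k\cdot(n+n_0)/N))_k$ are orthonormal. Bessel's inequality gives
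\begin{equation}\label{eq:bessel}
\MSE\le\frac2{N^2}\sum_k\E\big(\hat U[k]-\re\tilde g^\circ[k]\big)^2 .
\end{equation}
Keep $K$ and $\sigma$ fixed and let $M\to\infty$. Shifting the image square by $l$ changes $O(|l|M)$ of its sites. Since $f$ is summable, it follows that $\tilde g^\circ[k]-\hat f(k/N)\tilde\varepsilon[k]\to0$ in $L^2$, uniformly in $k$.

Suppose that $k/N\to\omega$, with $2\omega_1,2\omega_2\notin\Z$. The covariances of $(\tilde\varepsilon[k+rx])_{x\in\mathcal G}$ are Riemann sums converging to those of $(G(x))_{x\in\mathcal G}$. The covariances without conjugation are geometric sums tending to zero. The contribution of $\mu$ to $\tilde g[k+rx]$ tends to zero for the same reason. By Lindeberg's theorem and circular symmetry,
\[
(\tilde g[k+rx])_{x\in\mathcal G}\ \Longrightarrow\ H(\omega)\,(G(x))_{x\in\mathcal G}.
\]
The second moment of $\re\tilde g^\circ[k]$ converges as well. The map $\Psi_\sigma$ has finitely many values, each continuous in $\sigma>0$. So the terms of~\eqref{eq:bessel} are uniformly bounded, and the term indexed by $k$ converges to $H(\omega)^2e(K,\sigma/H(\omega))$. Dominated convergence yields
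\[
\limsup_{M\to\infty}\MSE\le2\int_{[0,1]^2}H(\omega)^2\,e\big(K,\sigma/H(\omega)\big)\,d\omega .
\]
As $1\le H\le\|f\|_1$, we may apply~\eqref{eq:local} with $\eta/2$ in place of both $\eta$ and $\theta$.
\end{proof}

\subsection{A lower bound for all estimators}

The converse combines two standard arguments. The cell count is the one used in~\cite{TV96,JLBB}.

\begin{theorem}\label{thm:lower}
Suppose that Assumption~\ref{ass} holds with Gaussian $\varepsilon$. For all $M$, $K\ge1$, and $\sigma\ge0$, every estimator satisfies
\[
\MSE\ge c\min\{1,\ \sigma/K+K^{-2}\},
\]
where $c$ is absolute. This remains true if the DFT in~\eqref{eq:samples} is replaced by at most $2KM^2$ fixed real linear functionals of norm at most $1$, with arbitrary known thresholds.
\end{theorem}

\begin{proof}
Put $d=M^2$. Since $H\ge1$, the image is a standard Gaussian vector in $\R^d$ plus an independent vector. Reveal the latter to the decoder. This only changes the thresholds.

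Let $\sigma>0$. A functional $\ell$ with threshold $t$ contributes $\|\ell\|^2\sigma^{-2}\iota((\ell(g)-t)/\sigma)$ to the trace of the Fisher information $\mathcal I$, where $\iota=(\Phi')^2/(\Phi(1-\Phi))$ is integrable. For $\ell\ne0$, the density of $\ell(g)$ is at most $1/\|\ell\|$. The expected contribution is therefore at most $C/\sigma$. The van Trees inequality~\cite{GL} gives
\[
\MSE\ge\frac{d}{d+\E\operatorname{tr}\mathcal I}\ge\frac1{1+CK/\sigma}.
\]
For any $\sigma\ge0$, reveal the noise as well. The signs then identify a cell of an arrangement of at most $2Kd$ affine hyperplanes. There are at most $(2eK)^d$ cells, so the signs carry at most $\log(2eK)$ nats per pixel. The Gaussian distortion--rate function $e^{-2R}$~\cite{CT} gives $\MSE\ge(2eK)^{-2}$.
\end{proof}

\subsection{The choice of dither}

\begin{corollary}
Suppose that Assumption~\ref{ass} holds with Gaussian $\varepsilon$, and that~\eqref{eq:cond} holds. Let the noise have level $\sigma_0\in[0,1]$, and allow dither to raise it to any $\sigma\ge\sigma_0$. Then the infimum of $\limsup_{M\to\infty}\MSE$, over $\sigma$ and over all estimators, equals $K^{o(1)}(\sigma_0/K+K^{-2})$ as $K\to\infty$, uniformly in $\sigma_0$.
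\end{corollary}

\begin{proof}
The lower bound of Theorem~\ref{thm:lower} is nondecreasing in $\sigma$. For the upper bound, use Theorem~\ref{thm:upper} with $\sigma=\max\{\sigma_0,K^{-1+\eta}\}$ and arbitrarily small $\eta$.
\end{proof}

So dither of level $K^{-1+o(1)}$ always suffices, whereas dither of any fixed level limits the MSE to order $1/K$.

\section{Conclusions}\label{sec:concl}

For large Gaussian images and under~\eqref{eq:cond}, DFT signs with suitably small dither are optimal among nonadaptive comparator systems, up to a factor $K^{o(1)}$. Three questions remain open here. We have not removed that factor. We have not treated one-bit samples with $a\le(\sqrt{33}-3)/6$, where the crossing count in Lemma~\ref{lem:phase} is too small. Nor have we proved an upper bound when noise and dither are both absent, since Lemma~\ref{lem:BL} uses the curvature of the likelihood.

\appendices
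\section{Proof of Lemma~\ref{lem:phase}}\label{app:A}

For $z\in\mathbb C^2$ put $w_0(z)=e^{\pi|\im z_1|+\pi|\im z_2|}$. If $\|h\|\le1$, Cauchy--Schwarz gives $|\partial^\alpha u(z)|\le C_\alpha w_0(z)$. The standard deviation of $\partial^\alpha\Gamma(z)$ obeys the same bound. Apply Gaussian concentration of the supremum on each unit cube, and take a union bound. For each fixed $\alpha$, outside an event of probability $O(K^{-A})$ for every $A$, we obtain
\begin{equation}\label{eq:growth}
|\partial^\alpha\Gamma(z)|\le\log(K+|z|)\,w_0(z)\qquad\text{for all }z\in\mathbb C^2 .
\end{equation}
We use this bound throughout. We extend $V$ to an entire function by
\begin{equation}\label{eq:ext}
2iV(z)=u(z)\overline{\Gamma(\bar z)}-\overline{u(\bar z)}\,\Gamma(z).
\end{equation}

The first lemma is Lagrange interpolation with a Gaussian multiplier, a familiar device in sampling theory~\cite{SS}.

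\begin{lemma}\label{lem:interp}
Given $\theta\in(0,1)$ and $\kappa\in(0,1/3]$, there are $\alpha>0$ and an integer $J\ge2$ with the following property for large $K$. Put $L=\lceil\alpha\log K\rceil$ and $R=JL$. Call $\Lambda\subset[-R,R)$ \emph{dense} if it is $\kappa$-separated and has at least $(2+\kappa)L$ points in each interval $[lL,(l+1)L)$, $-J\le l<J$. If $\Lambda$ is dense, and $F$ is entire with $|F(z)|\le Ke^{2\pi|\im z|}$ for $|z|\le R$, then
\[
\sup_{[0,1]}|F|\le K^\theta\max_\Lambda|F|+K^{-10}.
\]
\end{lemma}

\begin{proof}
Constants in this proof depend only on $\kappa$. Keep exactly $dL=\lceil(2+\kappa)L\rceil$ points in each interval, so that $2+\kappa\le d\le4$. If $|z|\le R$ and $\operatorname{dist}(z,\Lambda)\ge\kappa/8$, then
\[
\sum_{\lambda\in\Lambda}\log|z-\lambda|=d\int_{-R}^R\log|z-t|\,dt+O(L\log J).
\]
Indeed, an interval at distance at least $lL$ from $z$, with $l\ge1$, contributes an error $O(L/l)$. For the boundedly many closer intervals, both $\sum\log(|z-\lambda|/L)$ and $d\int\log(|z-t|/L)dt$ are $O(L)$. For the sum this follows from separation and Stirling's formula. The upper bound holds without the distance restriction.

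The function $\int_{-R}^R\log|z-t|dt-\pi|\im z|$ is harmonic in $|z|<R$, so it equals $\re\chi$ for a holomorphic $\chi$. Put $\Pi(z)=e^{-d\chi(z)}\prod_\lambda(z-\lambda)$. Then $|\Pi(z)|=e^{\pi d|\im z|}J^{O(L)}$ at distance at least $\kappa/8$ from $\Lambda$. By the maximum principle, $|\Pi(x)/(x-\lambda)|$ and $1/|\Pi'(\lambda)|$ are at most $J^{CL}$ for $x\in[0,1]$ and $|\lambda|\le3R/4$.

Choose a circle $|z|=R'\in[R/2,3R/4]$ at distance at least $\kappa/8$ from $\Lambda$. For $x\in[0,1]\setminus\Lambda$, apply the residue theorem to
\[
\frac{F(z)e^{-\kappa z^2/R}}{\Pi(z)(z-x)} .
\]
On the circle, $|F/\Pi|\le KJ^{CL}e^{-\pi\kappa|\im z|}$ and $|e^{-\kappa z^2/R}|\le e^{-\kappa R/4+2\kappa|\im z|}$. Therefore
\[
|F(x)|\le J^{CL}\big(\max_\Lambda|F|+Ke^{-\kappa R/4}\big).
\]
Take $\alpha=48/(\kappa J)$, so that $e^{-\kappa R/4}\le K^{-12}$. Since $(\log J)/J\to0$, a large fixed $J$ gives $J^{CL}\le K^\theta$.
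\end{proof}

\begin{lemma}\label{lem:lines}
Let $\mathcal A_t$ be an event determined by $\Gamma(\cdot,t)$. Suppose that $p_K=\sup_t\Pr(\mathcal A_t^c)\to0$ as $K\to\infty$. Then the set of $t\in\frac13\Z\cap[-R,R)$ for which $\mathcal A_t$ holds is dense, with probability $1-O(K^{-A})$ for every $A$.
\end{lemma}

\begin{proof}
Each interval contains $L$ points from each of three cosets of $\Z$. Within a coset the events are independent. If fewer than $7L/3$ events hold, then at least $2L/9$ fail in some coset. The total failure probability is at most $6J\,2^Lp_K^{2L/9}$, and $L\ge\alpha\log K$.
\end{proof}

The samples counted by $\Q$ lie in a strip of width about $\sigma$ around the zero curves of $G_j$. This strip can be far thinner than the grid spacing $K^{-1/2}$. The next lemma shows that it still contains enough grid points. Let $\Q_m$ be the part of $\Q$ coming from points with $|x-m|\le2\log^2K$.

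\begin{lemma}\label{lem:grid}
Fix $j\le b$ and $\kappa,\theta,A>0$. There is an integer $k$ such that, for large $K$ and each $\sigma\in[K^{-1+\eta},1]$, the following holds with probability at least $1-K^{-A}$. In every $\kappa$-separated set of points $z\in\R^2$ with
\[
|z|\le\log^2K,\qquad G_j(z)=0,\qquad|\partial_1G_j(z)|\ge\kappa,
\]
all but at most $k$ points satisfy
\begin{equation}\label{eq:atzero}
h_j(z)^2\le K^\theta\frac\sigma K\Q_0(h)+K^{-20}\qquad\text{whenever }\|h\|\le1 .
\end{equation}
\end{lemma}

\begin{proof}
Put $\beta=\min\{\theta,\eta,1/4\}/14$, $\rho=K^{-\beta}$, $\tau=\rho^{10}$, and $s=\min\{\sigma,\tau\}$. Then $s\ge\sigma\tau$ and $1/(Ks)\le\tau$. Fix an integer $n\ge11/\beta$ and put $B=8n^2$. For $1\le l\le B$, fix a nonzero smooth function $\psi_l\ge0$ supported in $((l-1)/B,l/B)$.

\emph{Step 1: comparison of thin and thick strips.} A cell is a rectangle
\[
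I=[(p-1)\rho,(p+1)\rho]\times[q\rho^2,(q+1)\rho^2),\qquad p,q\in\Z,
\]
contained in $\{|x|\le2\log^2K\}$. For a cell $I$ and $\psi\in\{\psi_1,\dots,\psi_B\}$, define
\[
\mathcal N_t=\frac1{Kt}\sum_{x\in I\cap\mathcal G}\psi(G_j(x)/t),\qquad\Delta=\mathcal N_s-\mathcal N_\tau .
\]
We claim that for any fixed $k$, and any $k$ cells at mutual distance at least $\kappa/2$, each with its own choice of $\psi$,
\begin{equation}\label{eq:moment}
\E\,\Delta_1^2\cdots\Delta_k^2\le C\tau^k .
\end{equation}
For $x_l,y_l$ in the $l$th cell and real $\lambda_l,\lambda_l'$, we have
\begin{equation}\label{eq:var}
\Var\sum_{l=1}^k\big(\lambda_lG_j(x_l)+\lambda_l'G_j(y_l)\big)
\ge c\sum_{l=1}^k\Big((\lambda_l+\lambda_l')^2+(\lambda_l^2+\lambda_l'^2)|x_l-y_l|^2\Big).
\end{equation}
To see this, put $\mathsf e_x(\xi)=e^{-2\pi i\xi\cdot x}$. The variance is half the squared $L^2(S)$ norm of $\sum(\lambda_l\mathsf e_{x_l}+\lambda_l'\mathsf e_{y_l})$. It suffices to bound from below the Gram matrix of the functions $\mathsf e_{x_l}$ and $(\mathsf e_{y_l}-\mathsf e_{x_l})/|y_l-x_l|$, omitting the latter when $x_l=y_l$. Given any sequence of configurations, pass to a subsequence along which every difference of points converges or tends to infinity, and the directions of $y_l-x_l$ converge. By the Riemann--Lebesgue lemma, the Gram matrices converge to a block diagonal matrix. Each block is the Gram matrix of linearly independent exponential polynomials, hence is positive definite. This proves~\eqref{eq:var}.

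Fourier inversion gives $\Delta=K^{-1}\sum_x\int\mathsf m(\lambda)e^{i\lambda G_j(x)}d\lambda$, where $\mathsf m(\lambda)$ is a constant multiple of $\hat\psi(s\lambda)-\hat\psi(\tau\lambda)$. Thus $\int|\mathsf m|^2\le C/s$ and $|\mathsf m(\lambda)|\le C\min\{1,\tau|\lambda|\}$. Expand the left side of~\eqref{eq:moment}, and use~\eqref{eq:var} in the Gaussian characteristic function. The resulting bound factors over the cells. Since $2|\mathsf m(\lambda)\mathsf m(\lambda')|\le|\mathsf m(\lambda)|^2+|\mathsf m(\lambda')|^2$, each factor is at most
\[
\frac C{K^2}\sum_{x,y\in I\cap\mathcal G}\int|\mathsf m(\lambda)|^2e^{-c\lambda^2|x-y|^2}d\lambda
\le C\int|\mathsf m(\lambda)|^2\Big(\frac1K+\frac1{\lambda^2}\Big)d\lambda
\le C\Big(\frac1{Ks}+\tau\Big).
\]
This proves~\eqref{eq:moment}.

Call a cell bad if $|\Delta|>\rho^3$ for some $\psi_l$. There are $O(\rho^{-3}\log^4K)$ cells. By~\eqref{eq:moment} and Markov's inequality, the probability that some $k$ bad cells are $\kappa/2$-separated is at most $C(\rho\log^4K)^k$. Choose $k>A/\beta+1$. Outside this event, all but at most $k$ points of any $\kappa$-separated set have no bad cell within distance $3\rho$.

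\emph{Step 2: interpolation in a thin strip.} Let $z$ be such a point, with $G_j(z)=0$ and $|\partial_1G_j(z)|\ge\kappa$. By~\eqref{eq:growth}, within distance $3\rho$ of $z$ we have $|\partial_1G_j|\ge\kappa/2$, and all derivatives up to order $n+1$ are $O(\log K)$. Choose $B$ vertically consecutive cells with $|z_1-p\rho|\le\rho/2$ whose union contains $z$. On every horizontal segment across these cells, $G_j$ is monotone and passes through all of $[0,\tau]$.

Since $\tau/\log K\gg1/r$, each grid row in a cell contributes at least $c/(r\log K)$ to $\mathcal N_\tau$. There are at least $\rho^2r/2$ rows. So $\mathcal N_\tau\ge2\rho^3$ for large $K$, and hence $\mathcal N_s\ge\rho^3$.

Use $(G_j(x),x_2)$ as coordinates, and consider the rectangle $[0,s]\times I'$, where $I'$ is the vertical extent of the $B$ cells. Divide it into $B\times B$ equal boxes. We have just shown that each box contains at least $c\rho^3sK$ grid points. All of them are counted in $\Q_0$.

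In these coordinates, the derivatives of $h_j$ of order $n+1$ are bounded by a fixed power of $\log K$. The rectangle has diameter $O(\rho^2)$. Thus $h_j$ differs on it from a polynomial $P$ of degree $n$ by at most $\rho^n\le K^{-11}$. By Markov's polynomial inequality and $B=8n^2$, we have $|P|\ge\frac12\max|P|$ throughout the box containing a maximum point of $|P|$. Every grid point $x$ in that box therefore satisfies $|h_j(z)|\le2|h_j(x)|+3K^{-11}$. Square and average to get
\[
h_j(z)^2\le\frac{C\sigma^2\Q_0(h)}{\rho^3sK}+CK^{-22}\le C\rho^{-13}\frac\sigma K\Q_0(h)+CK^{-22}.
\]
This gives~\eqref{eq:atzero}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:phase}]
On a fixed horizontal line, consider the zeros of all the $G_j$ with $j\le b$. Almost surely they are simple and distinct. They form a stationary point process, which is ergodic because $G$ has a spectral density. Rice's formula~\cite{AW} gives its intensity as
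\[
2b\Big(\int_a^{a+1}\xi^2d\xi\Big)^{1/2}=2b\sqrt{a^2+a+\tfrac13}>2 .
\]
Call a zero of $G_j$ regular if $|\partial_1G_j|\ge\kappa$ there and no other point of the process lies within distance $\kappa$. Fix $\kappa\le1/3$ so small that the regular zeros have intensity greater than $2+3\kappa$.

Given $\theta$, take $L,J,R$ from Lemma~\ref{lem:interp}. Let $\mathcal A_t$ be the event that, on the line $x_2=t$, each of the $2J$ intervals contains at least $(2+2\kappa)L$ regular zeros. Its probability tends to $1$ by the ergodic theorem. By Lemma~\ref{lem:lines}, the good lines form a dense set. The regular zeros on these lines are $\kappa$-separated in the plane. Discard the boundedly many exceptions in Lemma~\ref{lem:grid}. The remaining zeros are still dense on each good line.

We have $V=h_2G_1-h_1G_2$. At a zero $z$ of $G_j$, therefore, $|V(z)|\le|h_j(z)|\,|G(z)|$. By~\eqref{eq:growth} and~\eqref{eq:ext}, the function $V$ satisfies the growth hypothesis of Lemma~\ref{lem:interp} in each variable. Apply that lemma along each good line, and then vertically. Together with~\eqref{eq:atzero}, this gives
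\[
\sup_{[0,1]^2}|V|^2\prec\frac\sigma K\Q_0(h)+K^{-20}.
\]
The same estimate holds after translation by any $m\in\Z^2$ with $|m|\le K^6$. Sum these estimates and use $\sum_m\Q_m\le C(\log K)^4\Q$.
\end{proof}

\section{Proof of Lemma~\ref{lem:gain}}\label{app:B}

The law of $\Gamma$ is symmetric in the two coordinates, so we may take $\mathbf e$ horizontal. We first work on one line $x_2=t$ and suppress $t$. Put $T=K^3$, write $y$ for the imaginary part of a complex variable, and define
\[
v(y)=\frac{\sinh2\pi y}{2\pi y}\asymp\frac{e^{2\pi|y|}}{\br y},\qquad
w(s)=\frac1{\br s\br{s/T}} .
\]
Then $\E|\Gamma(z)|^2=v(y)$, and $|u(z)|\le\sqrt{v(y)}$ when $\|h\|\le1$.

\emph{Step 1: the zeros of $\Gamma$.} Almost surely the complex zeros $\zeta$ are simple, and none equals $0$ or $q$ or lies on $|z|=T$. Consider
\[
\mathcal S=\sum_{\Gamma(\zeta)=0,\ |\zeta|<T}\frac{e^{2\pi|y|}}{|\Gamma'(\zeta)\Gamma(\bar\zeta)|\,\br\zeta\br y}.
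\]
For nonnegative weights $\chi(z)$ depending on $z$, $\Gamma'(z)$, and $\Gamma(\bar z)$, the Kac--Rice formula~\cite[Ch.~6]{AW} reads
\[
\E\sum_\zeta\chi(\zeta)=\int_{\mathbb C}\frac{\E\big[|\Gamma'(z)|^2\chi(z)\mid\Gamma(z)=0\big]}{\pi v(y)}\,dA(z).
\]
The covariance of $\Gamma(z)$ and $\Gamma(\bar z)$ is $1$. Given $\Gamma(z)=0$, the variables $\Gamma'(z)$ and $\Gamma(\bar z)$ are centered complex Gaussians, with respective variances
\[
\tfrac14v\,(\log v)''\le Cv\br y^{-2},\qquad v-v^{-1}\ge cv\min\{1,y^2\}.
\]
Fix $0<p<1$. A standard complex Gaussian has a finite moment of order $-2p$. Hence Cauchy--Schwarz and the subadditivity of $x\mapsto x^p$ give
\begin{equation}\label{eq:S}
\E\,\mathcal S^p\le C_p\int_{|z|<T}\br z^{-p}\br y^{p-2}\min\{1,|y|\}^{-p}\,dA(z)\le C_pT^{1-p}.
\end{equation}
Fix $\theta\in(0,1)$. Let $\mathcal A_t$ be the event that $\mathcal S\le K^{\theta/2}$, that no zero lies within $1/\log K$ of $0$ or $q$, and that
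\[
|\Gamma(0)\Gamma(q)|\le\log K,\qquad
\frac1T\oint_{|z|=T}\frac{\sqrt{v(y)}}{|\Gamma(z)|}\,|dz|\le\log K .
\]
Then $\Pr(\mathcal A_t)\to1$. For the first condition, use~\eqref{eq:S} with $p$ close to $1$. For the second, the zeros have locally bounded intensity. The remaining two variables have bounded expectations.

\emph{Step 2: a residue estimate.} In the upper half-plane, $e^{2\pi iz}V(z)$ has at most logarithmic growth, so it is the Poisson integral of its boundary values. The lower half-plane is symmetric. For $|y|\le1$, use instead the reproducing formula with a bandlimited Schwartz kernel. For $|z|\le T$ these give
\[
|V(z)|\le Ce^{2\pi|y|}\int\frac{\br y\,|V(s)|}{\br y^2+(\re z-s)^2}\,ds
\le Ce^{2\pi|y|}\frac{\br z}{\br y}\int w(s)|V(s)|\,ds .
\]
For the last step, bound the kernel by $1/\br y$ when $|s|\le2\br z$, and by $4\br y/s^2$ otherwise.

By~\eqref{eq:ext}, $|u(\zeta)|=2|V(\zeta)|/|\Gamma(\bar\zeta)|$ at each zero $\zeta$. Apply the residue theorem on $|z|=T$ to $qu(z)/(\Gamma(z)z(z-q))$. On $\mathcal A_t$ we obtain
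\[
\left|\frac{u(q)}{\Gamma(q)}-\frac{u(0)}{\Gamma(0)}\right|
\le\sum_{|\zeta|<T}\frac{2q\,|V(\zeta)|}{|\Gamma'(\zeta)\Gamma(\bar\zeta)\,\zeta(\zeta-q)|}+\frac{C\log K}T
\le C\log K\Big(\mathcal S\int w|V|+\frac1T\Big).
\]
Restoring $t$, we conclude that on $\mathcal A_t$, for large $K$,
\begin{equation}\label{eq:row}
|D((0,t),(q,t))|\le K^\theta\Big(\int w(s)|V(s,t)|\,ds+K^{-3}\Big).
\end{equation}

\emph{Step 3: all rows.} The function $t\mapsto D((0,t),(q,t))$ is entire. By~\eqref{eq:growth}, it satisfies the growth hypothesis of Lemma~\ref{lem:interp}. Lemmas~\ref{lem:interp} and~\ref{lem:lines} therefore carry~\eqref{eq:row} from the good lines to $t=0$. After translation, uniformly in $m$,
\[
|D(m,m+q\mathbf e)|\prec\sum_{t\in\frac13\Z,\ |t-m_2|\le\log^2K}\int w(s-m_1)|V(s,t)|\,ds+K^{-3}.
\]
For $|m|\le2K$, the part of each integral with $|s|>K^6$ is $O(K^{-3}\log K)$, by~\eqref{eq:growth}. Both $\int w$ and $\sup_s\sum_{m_1}w(s-m_1)$ are $O(\log K)$. Square, apply Cauchy--Schwarz, and sum over $|m|\le2K$:
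\[
\sum_{|m|\le2K}|D(m,m+q\mathbf e)|^2
\prec\sum_{t\in\frac13\Z,\ |t|\le3K}\int_{|s|\le K^6}|V(s,t)|^2ds+K^{-4}
\le3\mathcal P(h)+K^{-4}.
\]
This proves the lemma.\qed

\end{document}
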